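\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pen}{pen}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}

\title{\bf Exact oracle inequalities in polynomial time for misspecified Gaussian factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor models are usually fitted to data that they describe only approximately. The natural goal is then to predict as well as the best factor model, but the likelihood is not convex, and guarantees for fast methods rest on assumptions about the truth. We show that this goal can be reached in polynomial time for $n$ independent, centred Gaussian observations in dimension $p$ with an arbitrary nonsingular covariance. When $n\ge Cp$, we construct an estimator whose Kullback--Leibler loss is, with high probability and for every $k$, at most that of the best $k$-factor model plus $Cp(k+1)/n$. The approximation error enters with constant one, and the remainder is of the order that is unavoidable under correct specification. When $C\log p\le n\le Cp$, the same inequality holds with the remainder multiplied by $\log(e\kappa)$, where $\kappa$ bounds the ratio of each outcome's variance to its residual variance in the competing model. In this regime the estimator is an overfitted factor model, obtained by iterating a spectral shrinkage step that we show solves a convex problem. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator that returns at most a constant multiple of the true number of factors has loss uniformly bounded by a polynomial in $p$ times a negative power of $n$.
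\end{abstract}

\section{Introduction}

A covariance matrix in dimension $p$ has too many entries to be estimated freely from a moderate sample. Factor analysis reduces their number by working in the class
\begin{equation}\label{eq:class}
\F_k=\big\{\Theta=\Lambda\Lambda^\top+\Sigma:\ \Lambda\in\mathbb R^{p\times k},\ \Sigma=\diag(\sigma_1^2,\dots,\sigma_p^2)\succ0\big\}.
\end{equation}
In applications the true covariance $\Theta_0$ rarely belongs to $\F_k$ for a small $k$, and fits are compared through their log-likelihood on held-out data. Up to an additive constant, minus twice the expected held-out log-likelihood of $\Theta$ is
\[
\K(\Theta_0,\Theta)=\tr(\Theta^{-1}\Theta_0)-\log\det(\Theta^{-1}\Theta_0)-p,
\]
which is twice the Kullback--Leibler divergence. One would therefore like a computable estimator with
\begin{equation}\label{eq:goal}
\K(\Theta_0,\hat\Theta)\le\min_k\Big\{\inf_{\Theta\in\F_k}\K(\Theta_0,\Theta)+C\,\frac{p(k+1)}{n}\Big\}\quad\text{for every }\Theta_0 .
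\end{equation}
Such an oracle inequality is called exact because the approximation error has coefficient one. This matters: the approximation error can be of order $p$, and a bound that doubles it may then be met by ignoring the factors altogether. Computation is the main obstacle. Finding the smallest $k$ in a low-rank plus diagonal decomposition is NP-hard \citep{tuncel}, and algorithms for the likelihood or for its population version are local \citep{finesso,khamaru}.

Existing guarantees for fast methods restrict the truth. Principal component and likelihood theory was developed for pervasive factors and weakly correlated errors \citep{bai,baili}, with extensions to an overestimated rank \citep{barigozzi,liao}. Minimum trace factor analysis and heteroscedastic principal components require incoherent loadings \citep{saunderson,zhang,li}. Convex low-rank plus sparse decompositions need incoherence or a bound on spikiness \citep{chandrasekaran,agarwal}. Exact oracle inequalities are known for purely low-rank approximation in Frobenius norm \citep{klt,lounici}, where there are no residual variances to be learned. \citet{kao} adopt the predictive criterion used here and combine rescaling with eigenvalue thresholding. We know of no earlier inequality of the form \eqref{eq:goal} for a polynomial-time estimator.

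Our starting point is \texttt{EigenBayes} \citep{mauri}, a fast alternative to overfitted Bayesian factor models \citep{bhattacharya} that builds on \citet{fable}. It regresses each outcome on more singular vectors than are needed, with ridge penalties inversely proportional to the excess of each squared singular value over a noise level. Its authors are motivated by approximate factor structure, weak signals and heterogeneous outcomes, and they report strong held-out likelihoods. Their theory covers an exact model with pervasive factors, spherical noise and $p\asymp n$, and they leave misspecification and heteroscedasticity open.

We show that a regression step of this form, repeated on data rescaled by the current residual variances, minimizes a convex function. The resulting overfitted factor model satisfies \eqref{eq:goal} for Gaussian data with $\log p\lesssim n\lesssim p$, up to a factor in the remainder that is logarithmic in the signal-to-noise ratio of the competing model (Theorem \ref{thm:high}). For $n\ge Cp$, a second estimator satisfies \eqref{eq:goal} as written (Theorem \ref{thm:large}). Neither result assumes anything about $\Theta_0$ beyond nonsingularity. Both proofs use two spectral levels. Directions that complicate the problem at the higher level are fitted at the lower one, and the accuracy gained on them pays for the errors they cause. The remainder $pk/n$ cannot be improved (Proposition \ref{prop:lower}). The second estimator need not be a factor model with few factors, and Theorem \ref{thm:hard} shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot be replaced by one with $O(k)$ factors.

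\section{Method}

\subsection{Notation}

The data matrix is $Y\in\mathbb R^{n\times p}$, its $j$-th column is $y^{(j)}$, and $S=Y^\top Y/n$. We write $s_l(A)$ for the $l$-th largest singular value, $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\tr(A^\top B)$. The diagonal part of $A$ is $\diag(A)$. Scalar functions, such as $\min(\cdot,\theta)$, act on symmetric matrices through their eigenvalues. The letters $C,c$ denote positive universal constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We let $\log_+=\max(\log,0)$ and
\[
\phi(x)=x-1-\log x,\qquad \ell(\Theta;A)=\tr(\Theta^{-1}A)+\log\det\Theta .
\]
Thus $\K(\Theta_0,\Theta)=\ell(\Theta;\Theta_0)-\ell(\Theta_0;\Theta_0)$ is the sum of $\phi$ over the eigenvalues of $\Theta^{-1}\Theta_0$. For a model written as in \eqref{eq:class}, set
\[
\kappa(\Theta)=\max\Big\{1,\ \max_j \Theta_{0,jj}/\sigma_j^2\Big\}.
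\]

\subsection{General methodology}\label{sec:general}

Fix a clipping level $\theta>1$. For $A\succeq0$ and diagonal $\Sigma\succ0$, let $A_\Sigma=\Sigma^{-1/2}A\Sigma^{-1/2}$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_p$ and eigenvectors $v_l$. We allow any number of factors and penalize $\log\det(\Sigma^{-1}\Theta)$, which is twice the mutual information between the outcomes and the factors. This is the quantity minimized in the common information of \citet{wyner}. Profiling out the loadings (Lemma \ref{lem:profile}) gives
\begin{equation}\label{eq:F}
F_\theta(\Sigma;A)=\min_{\Theta\succeq\Sigma}\big\{\ell(\Theta;A)+(\theta-1)\log\det(\Sigma^{-1}\Theta)\big\}=\log\det\Sigma+\sum_l h_\theta(\gamma_l),
\end{equation}
where $h_\theta(\gamma)=\gamma$ for $\gamma\le\theta$ and $h_\theta(\gamma)=\theta+\theta\log(\gamma/\theta)$ otherwise. We minimize \eqref{eq:F} by starting from $\Sigma=\diag(A)$ and repeating
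\begin{equation}\label{eq:update}
\sigma_j^2\leftarrow c_j\sigma_j^2,\qquad c_j=[\min(A_\Sigma,\theta)]_{jj},\qquad(j=1,\dots,p).
\end{equation}
For $A=S$, let $U$ hold the left singular vectors of $Y\Sigma^{-1/2}$ with $\gamma_l>\theta$. Then
\[
c_j\sigma_j^2=\frac1n\min_\beta\Big\{\|y^{(j)}-U\beta\|^2+\sum_l\frac{\theta}{\gamma_l-\theta}\,\beta_l^2\Big\},
\]
so each iteration consists of $p$ ridge regressions whose penalties depend on the spectrum as in \texttt{EigenBayes}. The iteration and its convexity are also related to the scatter estimator of \citet{tyler} and to the scaling problems studied by \citet{wiesel} and \citet{hardt}.

Let $\hat\Sigma$ be any diagonal matrix with $F_\theta(\hat\Sigma;S)\le\inf F_\theta(\cdot\,;S)+1/100$. For $t\ge1$ define the thresholded fit
\[
T_t(\Sigma;A)=\Sigma+\Sigma^{1/2}\Big\{\sum_{\gamma_l>t}(\gamma_l-1)v_lv_l^\top\Big\}\Sigma^{1/2}.
\]
Our first estimator is
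\begin{equation}\label{eq:est1}
\hat\Theta=T_t(\hat\Sigma;S),\qquad t=\theta/128 .
\end{equation}
It is a factor model, and we denote its number of factors by $\hat H$. It is overfitted on purpose, since it keeps components well below the clipping level.

\subsection{Methodology for large samples}\label{sec:large}

When $n$ is much larger than $p$, the residual variances must be located more precisely. Split the rows of $Y$ into two halves of nearly equal size, with sample covariances $S_1$ and $S_2$, and fix levels $0<\lambda<\delta$.

\emph{Step 1.} This step uses only the first half, which has $n_1$ rows. Given $j$, assign each other outcome independently and uniformly to one of two groups $A$ and $B$. Let $P_A$ project onto the span of the columns in $A$. Among the vectors $v=y^{(j)}-Y_B\beta$, take the minimizer of $\|v\|^2+\delta^{-2}\|P_Av\|^2$, and compute
\begin{equation}\label{eq:iv}
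v^\top(I-P_A)y^{(j)}/n_1 .
\end{equation}
Let $\tilde\sigma_j^2$ be the median of \eqref{eq:iv} over $2p+1$ independent assignments, replaced by $S_{1,jj}$ if it is not positive. This is a regularized instrumental variable estimate; the use of other outcomes as instruments in factor analysis is classical \citep{hagglund}.

\emph{Step 2.} Divide outcome $j$ by $\tilde\sigma_j$ in both halves. In these units, let $Q$ project onto the eigenvectors of $S_1$ with eigenvalues in $[1-50\delta,1+50\delta]$.

\emph{Step 3.} In the same units, solve the convex problem
\begin{equation}\label{eq:est2}
\hat\Omega=\arg\min_{\Omega\succ0}\big\{\tr(\Omega S_2)-\log\det\Omega+\lambda\pen(\Omega)\big\},\qquad
\pen(\Omega)=\min_{D\text{ diagonal}}\|Q(\Omega-D)Q\|_* .
\end{equation}
Our second estimator is $\hat\Theta=\hat\Omega^{-1}$, returned to the original units. The penalty adapts the nuclear norm penalty of \citet{chandrasekaran}, leaving free the outlying directions found in Step 2.

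\subsection{Hyperparameter selection}

The theory uses $\theta=C_0(1+p/n)$, $\lambda=C_1\sqrt{p/n}$ and $\delta=C_2\lambda$, for sufficiently large universal constants $C_0,C_1,C_2$. None of these depends on a number of factors, on $\kappa$, or on the amount of misspecification.

\section{Theoretical Support}

The oracle inequalities need a single condition on the data.

\begin{assumption}\label{ass}
The rows of $Y$ are independent draws from $N_p(0,\Theta_0)$, where $\Theta_0$ is any positive definite matrix.
\end{assumption}

We begin with a deterministic result. It shows that \eqref{eq:F} can be minimized globally, and that its minimizer competes with every factor model.

\begin{proposition}\label{prop:convex}
Let $\theta>1$, and let $A\succeq0$ have positive diagonal.
\begin{enumerate}
\item[(a)] $F_\theta(\Sigma;A)$ is convex in $u=(-\log\sigma_j^2)_{j\le p}$, with gradient $(c_j-1)_{j\le p}$. The update \eqref{eq:update} lowers it by at least $\sum_j\phi(c_j)$.
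\item[(b)] Suppose that $\theta\ge2\max(1,p/n)$, and that all principal minors of order at most $n$ of the correlation matrix of $A$ are at least $e^{-\omega}$. Then the minimum is attained, and the $i$-th iterate of \eqref{eq:update} is within $8\theta\{p+\theta(\omega+p\log\theta)\}^2/i$ of it.
\item[(c)] Suppose that $F_\theta(\hat\Sigma;A)\le\inf F_\theta(\cdot\,;A)+\eta$, and let $\bar\Theta=T_\theta(\hat\Sigma;A)$ have $\bar r$ factors. For every $k$ and $\Theta\in\F_k$, with $\rho=\max_j\hat\sigma_j^2/\sigma_j^2$,
\[
\ell(\bar\Theta;A)+\bar r\,\phi(\theta)\le\ell(\Theta;A)+k\,\phi(\theta)+k(\theta-1)\log_+\rho+\eta .
\]
\end{enumerate}
\end{proposition}

All proofs are in the supplementary material. For $A=S$ the minors in (b) are almost surely positive. For data with a given number of digits and positive minors, $\omega$ is polynomial in $n$, $p$ and that number. Hence \eqref{eq:est1} requires polynomially many singular value decompositions.

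\begin{theorem}\label{thm:high}
Suppose Assumption \ref{ass} holds and $\theta\ge C_0(1+p/n)$. With probability at least $1-Cpe^{-cn}$, the estimator \eqref{eq:est1} satisfies
\[
\K(\Theta_0,\hat\Theta)+\frac{\theta\hat H}{512}\le\K(\Theta_0,\Theta)+\theta\big[1+k\{2+\log\kappa(\Theta)\}\big]
\]
simultaneously for all $k\ge0$ and all $\Theta\in\F_k$.
\end{theorem}

For $C\log p\le n\lesssim p$ and $\theta=C_0(1+p/n)$, the remainder is at most of order $p(k+1)\log\{e\kappa(\Theta)\}/n$. The dimension may be exponentially large in $n$, the factors may be weak or concentrated on a few outcomes, and the residual variances may differ arbitrarily. The second term on the left limits the overfitting: if $\Theta_0\in\F_k$, then $\hat H\lesssim(k+1)\log\{e\kappa(\Theta_0)\}$.

\begin{remark}
Competitors with nearly zero residual variances can also be covered. Let $1/\kappa_0$ be the smallest eigenvalue of the correlation matrix of $\Theta_0$. Multiplying $\Theta\in\F_k$ by a scalar so that $\tr(\Theta^{-1}\Theta_0)=p$ does not increase its loss. Adding $W=\diag(\Theta_0)/(p\kappa_0)\preceq\Theta_0/p$ then increases the loss by at most $\tr(\Theta^{-1}W)\le1$. So Theorem \ref{thm:high} holds for all $\Theta\in\F_k$ with $p\kappa_0$ in place of $\kappa(\Theta)$, after adding one to the right side.
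\end{remark}

The remainder in Theorem \ref{thm:high} does not vanish as $n\to\infty$. The second estimator removes both this limitation and the logarithm.

\begin{theorem}\label{thm:large}
Suppose Assumption \ref{ass} holds and $n\ge Cp$. With probability at least $1-Ce^{-cp}$, the estimator of Section \ref{sec:large} satisfies
\[
\K(\Theta_0,\hat\Theta)\le\min_{k\ge0}\Big\{\inf_{\Theta\in\F_k}\K(\Theta_0,\Theta)+C\,\frac{p(k+1)}n\Big\}.
\]
The same holds if \eqref{eq:est2} is solved only to additive accuracy $1/n$.
\end{theorem}

This estimator uses $O(p^2)$ least squares fits, one eigendecomposition and one log-determinant semidefinite program. Its running time is therefore polynomial and does not involve $k$. The next result records that the remainder is unavoidable even without misspecification.

\begin{proposition}\label{prop:lower}
Let $p\ge C$, $n\ge C\log p$ and $1\le k\le\min(n,p)$. For every estimator there is $\Theta_0\in\F_k$ with $\kappa(\Theta_0)\le5$ such that $\K(\Theta_0,\hat\Theta)\ge c\,pk/n$ with probability at least $1/2$.
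\end{proposition}

Thus, for $n\ge Cp$, misspecification, an unknown rank and a polynomial time limit together cost only a constant factor in excess loss. One may ask whether an ordinary overfitted factor model could do the same. It cannot if the overfitting is by a constant factor.

\begin{theorem}\label{thm:hard}
Fix $a\ge1$ and $\alpha>0$. Suppose that a randomized estimator, given $k$ and the data to polynomially many digits, runs in time polynomial in $n$ and $p$. Suppose also that for every $n$, $p$, $k\ge1$ and $\Theta_0\in\F_k$ with $\kappa(\Theta_0)\le3$, it returns, with probability at least $2/3$, a loading matrix with at most $ak$ columns and residual variances for which $\K(\Theta_0,\hat\Theta)\le ap^an^{-\alpha}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

The proof also shows that the minimum number of factors is NP-hard to approximate within any constant factor, which strengthens the hardness of exact minimization in \citet{tuncel}.

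\section{Discussion}

For Gaussian data, the predictive accuracy of the best factor model can be matched efficiently although that model is hard to find. Overfitting has two roles in this. Allowing any number of factors under a log-determinant penalty makes the problem convex, and keeping extra components is what gives the constant one.

Several questions remain. We do not know whether the factor $\log\kappa$ can be removed in polynomial time when $n\ll p$. Near-exact linear relations among a few outcomes are a possible obstruction, since \citet{kelner} give evidence that detecting them is computationally harder than it is statistically. Our constants are conservative and we report no numerical experiments, so practical choices of the two levels remain to be studied. The results concern point estimation from independent Gaussian observations, and do not address uncertainty quantification.

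\newpage
\appendix
\section*{Supplementary material}
\section{Proof of the theoretical results}
\subsection{Proofs of the main results}

We use throughout that $\phi(x)\ge(x-1)^2/\{2\max(1,x)\}$ for $x>0$, and that $\phi(x)\ge x/2$ for $x\ge6$.

\begin{proof}[Proof of Proposition \ref{prop:convex}]
(a) Write $F(u)$ for the objective and $A=X^\top X$. The nonzero $\gamma_l$ are the nonzero eigenvalues of $\Gamma(u)=X\diag(e^{u})X^\top$. For $i\le\rank A$,
\[
\sum_{l\le i}\log\gamma_l=\max_{V^\top V=I_i}\log\det\{V^\top\Gamma(u)V\}.
\]
By the Cauchy--Binet formula, each determinant is a nonnegative combination of exponentials of linear functions of $u$. The left side is therefore convex, and so is
\[
\sum_l(\log\gamma_l-s)_+=\max_{i\ge0}\Big\{\sum_{l\le i}\log\gamma_l-is\Big\}.
\]
Convexity of $F$ follows from $h_\theta(\gamma)=\int_{-\infty}^{\log\theta}(\log\gamma-s)_+e^s\,ds$.

The function $h_\theta$ is concave and continuously differentiable, with $\gamma h_\theta'(\gamma)=\min(\gamma,\theta)$. Hence $\tr h_\theta(\Gamma)$ is concave in $(e^{u_j})_j$, and its derivative in $u_j$ is $c_j$. This gives the gradient and the bound
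\[
F(u+w)\le F(u)+\sum_j\{c_j(e^{w_j}-1)-w_j\}.
\]
The update corresponds to $w_j=-\log c_j$, for which the sum is $-\sum_j\phi(c_j)$.

(b) Rescale so that $A$ has unit diagonal. Then $F(0)\le p$. Let $J$ index the $n$ largest positive entries of $u$, or all of them if there are fewer. Since $h_\theta(\gamma)\ge\theta\log_+(\gamma/\theta)$, interlacing gives
\[
F(u)\ge-\sum_ju_j+\theta\Big(\sum_{j\in J}u_j-\omega-p\log\theta\Big)\ge\|u\|_1-\theta(\omega+p\log\theta).
\]
So a minimizer exists, and it and all iterates have norm at most $\varrho=p+\theta(\omega+p\log\theta)$. Let $g_i$ be the optimality gap at iterate $i$. Convexity gives $g_i\le2\varrho\|\nabla F\|$. Since $c_j\le\theta$, part (a) gives $g_{i+1}\le g_i-\|\nabla F\|^2/(2\theta)\le g_i-g_i^2/(8\theta\varrho^2)$. Hence $g_i\le8\theta\varrho^2/i$.

(c) Let $\hat\gamma_l$ and $\gamma_l$ be the eigenvalues of $A_{\hat\Sigma}$ and $A_\Sigma$. For $\gamma>\theta$ we have $h_\theta(\gamma)-h_1(\gamma)=\phi(\theta)+(\theta-1)\log(\gamma/\theta)$, and for $\gamma\le\theta$ this difference is at most $\phi(\theta)$. By Lemma \ref{lem:profile},
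\begin{align*}
F_\theta(\hat\Sigma;A)&=\ell(\bar\Theta;A)+\bar r\phi(\theta)+(\theta-1)\sum_l\log_+(\hat\gamma_l/\theta),\\
F_\theta(\Sigma;A)&\le\ell(\Theta;A)+k\phi(\theta)+(\theta-1)\sum_{l\le k}\log_+(\gamma_l/\theta).
\end{align*}
Since $\Sigma^{-1}\preceq\rho\hat\Sigma^{-1}$, we have $\gamma_l\le\rho\hat\gamma_l$. The claim follows from $F_\theta(\hat\Sigma;A)\le F_\theta(\Sigma;A)+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Let $\varepsilon>0$ be a small universal constant, fixed at the end. Constants in the inequalities below do not depend on it, except in the probability bound. Choose $C_0$ so that $p/n\le\varepsilon^2\theta$ and $t\ge6$. Put $b=\theta/8=16t$.

\emph{A reference model.} By Proposition \ref{prop:convex}(b), applied with $p$ in place of $n$, the function $F_b(\cdot\,;\Theta_0)$ has a minimizer. The theorem is invariant under rescaling of the outcomes, so we take this minimizer to be $I$. The gradient vanishes there, so $R=\min(\Theta_0,b)$ has unit diagonal. Let $P$ project onto the eigenvectors of $\Theta_0$ with eigenvalues above $b$, let $m=\rank P$, and let $P_\perp=I-P$. From $bP\preceq R$ we get
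\begin{equation}\label{eq:lev}
P_{jj}\le1/b,\qquad m\le p/b\le8\varepsilon^2n .
\end{equation}
Write $\Theta_0=\Lambda_*\Lambda_*^\top+R$ with $\Lambda_*\in\mathbb R^{p\times m}$. We may represent $Y=M\Lambda_*^\top+E$, where $M$ has standard Gaussian entries and $E$ is independent of $M$ with $N_p(0,R)$ rows. Let $S'=Y^\top(I-P_M)Y/n$, where $P_M$ projects onto the columns of $M$. Then $S-S'$ is positive semidefinite of rank at most $m$, and $nS'$ is Wishart with $n-m$ degrees of freedom and scale $R$.

With probability at least $1-Cpe^{-cn}$, all of the following hold:
\begin{gather}
-C\varepsilon(\Theta_0+\theta I)\preceq S-\Theta_0\preceq C\varepsilon(\Theta_0+\theta I),\label{eq:e1}\\
\|S'\|\le\theta/4,\qquad 3/4\le S'_{jj}\le5/4,\qquad\|\diag(S')-I\|_F^2\lesssim\theta(m+1),\label{eq:e2}\\
\|\diag\{P_\perp(S-\Theta_0)P_\perp\}\|_F\lesssim\varepsilon\sqrt\theta,\qquad S_{jj}\le2\Theta_{0,jj}.\label{eq:e3}
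\end{gather}
To see this, apply Lemma \ref{lem:gauss} with $s=\varepsilon^2n$, and bound individual sample variances by chi-squared tails and a union bound. For \eqref{eq:e1}, use the rows of $Y(\Theta_0+\theta I)^{-1/2}$, whose covariance has norm at most one and trace at most $m+p/\theta\le9\varepsilon^2n$. For \eqref{eq:e2}, use the covariance $R$; the lost degrees of freedom contribute $pm^2/n^2\le\theta m$ to the last bound. For \eqref{eq:e3}, use the rows of $YP_\perp$, whose covariance is at most $R$. We work on this event from now on.

\emph{Localization.} By Proposition \ref{prop:convex}(a), $\sum_j\phi(c_j)\le1/100$ at $\hat\Sigma$. Let $\Sigma^\circ$ minimize $F_\theta(\cdot\,;\Theta_0)$. Lemma \ref{lem:local}, applied to $(S,S')$ and to $(\Theta_0,R)$, shows that $\hat\Sigma$ and $\Sigma^\circ$ belong to
\[
\mathcal S=\big\{\Sigma\succ0\text{ diagonal}:\ \Sigma^{-1}\preceq3I,\ \|\Sigma^{-1}-I\|_F^2\le C\theta(m+1)\big\}.
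\]
For every $\Sigma\in\mathcal S$, each of $S_\Sigma$ and $(\Theta_0)_\Sigma$ has at most $m$ eigenvalues above $\theta$.

\emph{A uniform deviation bound.} Let $\xi=\tr\{P_\perp(S-\Theta_0)\}$. Suppose that $\Sigma\in\mathcal S$, that $\Theta'\succeq\Sigma$, and that either $S\preceq\theta\Theta'$ or $\Theta_0\preceq\theta\Theta'$. We claim that
\begin{equation}\label{eq:dev}
|\ell(\Theta';S)-\ell(\Theta';\Theta_0)-\xi|\lesssim\varepsilon\theta\{m+1+\rank(\Theta'-\Sigma)\}.
\end{equation}
Put $V=\Theta_0+\theta I$. From \eqref{eq:e1} and $I\preceq3\Theta'$ we get $V\preceq C\theta\Theta'$ in either case. Also $\|P_\perp VP_\perp\|\le2\theta$. Hence $Z=\Theta'^{-1}-P_\perp\Sigma^{-1}P_\perp$ satisfies $\|V^{1/2}ZV^{1/2}\|\lesssim\theta$, and its rank is at most $2m+\rank(\Theta'-\Sigma)$. The quantity inside the absolute value in \eqref{eq:dev} equals
\[
\langle Z,S-\Theta_0\rangle+\langle\Sigma^{-1}-I,\,P_\perp(S-\Theta_0)P_\perp\rangle .
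\]
By \eqref{eq:e1}, the first term is at most $C\varepsilon\theta\rank Z$ in absolute value. By \eqref{eq:e3}, the second is at most $C\varepsilon\theta\sqrt{m+1}$. This proves \eqref{eq:dev}.

\emph{Comparison at the population level.} For $\Sigma\in\mathcal S$ and $A\in\{S,\Theta_0\}$, the minimizer $\Theta'$ in \eqref{eq:F} satisfies $A\preceq\theta\Theta'$ and $\rank(\Theta'-\Sigma)\le m$. So \eqref{eq:dev} gives $|F_\theta(\Sigma;S)-F_\theta(\Sigma;\Theta_0)-\xi|\lesssim\varepsilon\theta(m+1)$ on $\mathcal S$. Using this at $\hat\Sigma$ and $\Sigma^\circ$,
\[
F_\theta(\hat\Sigma;\Theta_0)\le\min F_\theta(\cdot\,;\Theta_0)+1/100+C\varepsilon\theta(m+1).
\]
Moreover, $5/6\le c_j\le S_{jj}/\hat\sigma_j^2$ implies $\hat\sigma_j^2\le2.4\,\Theta_{0,jj}$. Let $\bar\Theta=T_\theta(\hat\Sigma;\Theta_0)$, which has $\bar r\le m$ factors. Proposition \ref{prop:convex}(c) with $A=\Theta_0$ gives, for all $k$ and $\Theta\in\F_k$,
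\begin{equation}\label{eq:pop}
\ell(\bar\Theta;\Theta_0)+\bar r\phi(\theta)\le\ell(\Theta;\Theta_0)+\theta k\{2+\log\kappa(\Theta)\}+1/100+C\varepsilon\theta(m+1).
\end{equation}
By Lemma \ref{lem:profile}, $\ell(\hat\Theta;S)+\hat H\phi(t)\le\ell(\bar\Theta;S)+\bar r\phi(t)$. The bound \eqref{eq:dev} applies to both $\hat\Theta$ and $\bar\Theta$. Combining it with \eqref{eq:pop} and $t/2\le\phi(t)\le\phi(\theta)$,
\begin{equation}\label{eq:almost}
\K(\Theta_0,\hat\Theta)+\frac{\theta\hat H}{256}\le\K(\Theta_0,\Theta)+\theta k\{2+\log\kappa(\Theta)\}+\frac1{100}+C\varepsilon\theta(m+\hat H+1).
\end{equation}

\emph{The extra factors pay for the error.} We show that $m\le128\hat H$. Let $D=\hat\Sigma^{-1}$, $\hat A=D^{1/2}SD^{1/2}$ and $J=\{j:D_{jj}\le1/4\}$.

Suppose first that $|J|\le bm/4$. Then $\sum_{j\in J}P_{jj}\le m/4$ by \eqref{eq:lev}. So the range of $P$ contains a subspace of dimension at least $m/2$ on which $\sum_{j\in J}x_j^2\le\|x\|^2/2$, and hence $x^\top Dx\ge\|x\|^2/8$. The matrices $PDP$ and $D^{1/2}PD^{1/2}$ have the same spectrum, and $\Theta_0\succeq bP$. Therefore $D^{1/2}\Theta_0D^{1/2}$ has at least $m/2$ eigenvalues no smaller than $b/8=2t$. By \eqref{eq:e1},
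\[
\hat A\succeq(1-C\varepsilon)D^{1/2}\Theta_0D^{1/2}-3C\varepsilon\theta I,
\]
so $\hat H\ge m/2$ when $\varepsilon$ is small.

Suppose instead that $|J|>bm/4$. Let $\hat A_0$ be $\hat A$ with its $\hat H$ eigenvalues above $t$ set to zero. Then $\min(\hat A,\theta)-\hat A_0$ is positive semidefinite with trace at most $\theta\hat H$. On a subspace of $\mathbb R^J$ of codimension at most $m$, the quadratic form of $\hat A_0$ is at most that of $D^{1/2}S'D^{1/2}$. Since also $\|\hat A_0\|\le t$,
\[
\tfrac56|J|\le\sum_{j\in J}c_j\le\theta\hat H+tm+\sum_{j\in J}D_{jj}S'_{jj}\le\theta\hat H+tm+\tfrac5{16}|J| .
\]
Thus $\theta\hat H\ge|J|/2-tm\ge tm$, that is, $m\le128\hat H$.

Substitute this in \eqref{eq:almost}, and fix $\varepsilon$ so that $129C\varepsilon\le1/512$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
It suffices to prove the bound for one fixed $k$ and $\Theta\in\F_k$, with universal constants, and then to choose this pair within $p/n$ of the minimum. Let $\Sigma$ be the diagonal component of $\Theta$, and let $\Omega=\Theta^{-1}$. Put $\delta_0=8\sqrt{p/n}$. We assume $\delta_0\le\lambda\le\delta/12$ and $\delta\le1/500$. Until the last step, constants do not depend on $C_1$ or $C_2$. Let $\mu_l$ be the ordered eigenvalues of $\Omega\Theta_0$, and define the deterministic integer
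\begin{equation}\label{eq:r}
r=k+\#\{l:|\mu_l-1|>\delta\}.
\end{equation}

\emph{The event.} By Lemma \ref{lem:gauss}(iii), $(1-\delta_0)\Theta_0\preceq S_i\preceq(1+\delta_0)\Theta_0$ for $i=1,2$, with probability at least $1-Ce^{-cp}$. We also assume the conclusion of Lemma \ref{lem:iv}, and work in the units of Step 2. Then $|\sigma_j^{-2}-1|\le40\delta$ for all but at most $32r$ indices, and $q=p-\rank Q\le66r$.

The projection $Q$ commutes with $S_1$, so $QS_1Q$ and $QS_1^{-1}Q$ are both within $56\delta$ of $Q$ in spectral norm. In particular, $Q\Theta_0Q$, $Q\Theta_0^{-1}Q$ and $QS_2Q$ have norm at most $2$. Let $W=S_2-\Theta_0$. The second half of the sample is independent of the units and of $Q$. Hence Lemma \ref{lem:gauss}(ii) gives, with conditional probability at least $1-e^{-p}$,
\begin{equation}\label{eq:diagW}
\|\diag(QWQ)\|_F\lesssim\delta_0 .
\end{equation}

\emph{Optimality conditions.} Let $G=S_2-\hat\Theta$ and $Z=\Omega-\hat\Omega$. The matrix $-G/\lambda$ is a subgradient of the seminorm $\pen$ at $\hat\Omega$. Therefore $G=QGQ$, $\|G\|\le\lambda$, and
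\begin{equation}\label{eq:sub}
\langle G,Z\rangle\ge\lambda\{\pen(\hat\Omega)-\pen(\Omega)\}\ge\lambda\{\pen(Z)-2\pen(\Omega)\}.
\end{equation}
The first two properties give $(1-3\lambda)\Theta_0\preceq\hat\Theta\preceq(1+3\lambda)\Theta_0$, and consequently
\begin{equation}\label{eq:Qhat}
\|Q\hat\Theta Q\|\le2,\qquad\|Q\hat\Omega Q\|\le2,\qquad\|Q(\hat\Omega-I)Q\|\lesssim\delta .
\end{equation}
Let $\nu_l$ be the ordered eigenvalues of $\Omega\hat\Theta$, and put
\[
\Delta=\K(\hat\Theta,\Theta)=\sum_l\phi(\nu_l),\qquad\beta=(k+1)\delta+\Delta/\delta .
\]
Since $|\nu_l/\mu_l-1|\le\delta/4$, the inequality $|\mu_l-1|>\delta$ implies $|\nu_l-1|>\delta/2$. Hence $r\le k+C\Delta/\delta^2$, so that $r\delta\lesssim\beta$.

Write $\|X\|_{(i)}=\sum_{l\le i}s_l(X)$, which obeys the triangle inequality. The eigenvalues of $\hat\Theta^{1/2}Z\hat\Theta^{1/2}$ are $\nu_l-1$, and $|\nu_l-1|\le\delta+C\phi(\nu_l)/\delta$. By \eqref{eq:Qhat}, $s_l(QZQ)\le2s_l(\hat\Theta^{1/2}Z\hat\Theta^{1/2})$. Thus, for $i\le264r$,
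\begin{equation}\label{eq:kyfan}
\|\hat\Theta^{1/2}Z\hat\Theta^{1/2}\|_{(i)}+\|QZQ\|_{(i)}\lesssim\beta,\qquad\|QZQ\|_F\lesssim\sqrt\Delta+\Delta\lesssim\beta .
\end{equation}

\emph{The penalty of the competitor.} Let $D_0$ be $\Sigma^{-1}$ with its exceptional entries, at most $32r$ of them, replaced by one. Then $\|D_0-I\|\le40\delta$. The matrix
\[
Q(\Omega-D_0)Q=QZQ+Q(\hat\Omega-D_0)Q
\]
has rank at most $k+32r\le33r$, and its last term has spectral norm $O(\delta)$. By \eqref{eq:kyfan},
\begin{equation}\label{eq:penOmega}
\pen(\Omega)\lesssim\beta+r\delta\lesssim\beta .
\end{equation}

\emph{The noise term.} Choose a diagonal $D_1$ such that $N=Q(Z-D_1)Q$ has $\|N\|_*=\pen(Z)$. Let $D_2$ be $D_1$ with its $2q$ entries of largest modulus set to zero. Since $D_1-QD_1Q$ has rank at most $2q$, and $QD_1Q=QZQ-N$, we have $s_l(D_2)\le s_l(QZQ-N)$ for every $l$. By \eqref{eq:kyfan},
\begin{equation}\label{eq:D2}
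\|D_2\|_F+\|D_2\|_{(4q)}\lesssim\beta+\pen(Z).
\end{equation}
Decompose $Z=QD_2Q+N+Z_1$, where $Z_1=(Z-QZQ)+Q(D_1-D_2)Q$ has rank at most $4q$. By \eqref{eq:Qhat}, \eqref{eq:kyfan} and \eqref{eq:D2},
\[
\|\hat\Theta^{1/2}Z_1\hat\Theta^{1/2}\|_*\le\|\hat\Theta^{1/2}Z\hat\Theta^{1/2}\|_{(4q)}+2\|N\|_*+2\|D_2\|_{(4q)}\lesssim\beta+\pen(Z).
\]
Every symmetric $X$ satisfies $|\langle W,X\rangle|\le2\delta_0\|\hat\Theta^{1/2}X\hat\Theta^{1/2}\|_*$. Apply this to $N$ and $Z_1$, and apply \eqref{eq:diagW} to $QD_2Q$. The result is
\begin{equation}\label{eq:noise}
|\langle W,Z\rangle|\lesssim\delta_0\{\beta+\pen(Z)\}.
\end{equation}

\emph{Conclusion.} The definition of $\K$ gives the identity
\begin{equation}\label{eq:three}
\K(\Theta_0,\Theta)-\K(\Theta_0,\hat\Theta)=\K(\hat\Theta,\Theta)+\langle\Theta_0-\hat\Theta,\ \Omega-\hat\Omega\rangle .
\end{equation}
Here $\Theta_0-\hat\Theta=G-W$. By \eqref{eq:sub}, \eqref{eq:penOmega} and \eqref{eq:noise}, the right side is at least
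\[
(1-C\lambda/\delta)\Delta+(\lambda-C\delta_0)\pen(Z)-C\lambda\delta(k+1).
\]
Choose $C_1$ and $C_2$ so that the first two coefficients are nonnegative, and then take $n/p$ large enough that $\delta\le1/500$. Since $\lambda\delta=C_1^2C_2\,p/n$, the bound follows.

Finally, let $\Theta'^{-1}$ solve \eqref{eq:est2} to accuracy $1/n$. The subgradient inequality gives $\K(\hat\Theta,\Theta')\le1/n$. Then \eqref{eq:three}, with $\Theta'$ in place of $\Theta$, and the Cauchy--Schwarz inequality give $\K(\Theta_0,\Theta')-\K(\Theta_0,\hat\Theta)\lesssim1/n+\lambda\sqrt{p/n}\lesssim p/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Replacing $k$ by $\min(k,\lfloor p/8\rfloor)$ changes only the constant, so assume $k\le p/8$. Take $\Sigma=I$ and $\Lambda=(I_k,B^\top)^\top$, where $B\in\mathbb R^{(p-k)\times k}$ has independent $N(0,1/n)$ entries. Then $\kappa(\Theta_0)\le5$ with prior probability at least $1-pe^{-n/2}$.

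Given the first $k$ outcomes, the others have regression matrix $B/2$ and covariance $I+BB^\top/2$. Let $\hat B$ and $\hat V$ be the corresponding quantities under $\hat\Theta$. The chain rule for the divergence gives
\[
\K(\Theta_0,\hat\Theta)\ge\K(I+BB^\top/2,\hat V)+2\|\hat V^{-1/2}(B/2-\hat B)\|_F^2 .
\]
Suppose that the left side is below $cpk/n\le cp$, with $c$ small. Then at most $p/4$ eigenvalues of $\hat V^{-1}(I+BB^\top/2)$ are below $1/2$. By interlacing, at least $p-2k-p/4\ge p/2$ eigenvalues of $\hat V^{-1}$ are at least $1/2$. Let $\Pi$ project onto the leading $\lceil p/2\rceil$ eigenvectors of $\hat V^{-1}$. It follows that $\|\Pi(B-2\hat B)\|_F^2\le4cpk/n$.

Now condition on the data and on the matrix $M$ of latent factors. The rows of $B$ are then independent Gaussian vectors with common covariance $(nI+M^\top M)^{-1}$. This is at least $I/(10n)$ except with probability $2e^{-n/2}$. By Anderson's inequality, $10n\|\Pi(B-2\hat B)\|_F^2$ is stochastically at least a $\chi^2$ variable with $k\lceil p/2\rceil$ degrees of freedom. For small $c$, such a variable is below $40cpk$ with probability at most $1/10$. Averaging over the prior proves the claim.
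\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We use the following result of \citet{bellare}, in the form given by \citet{arora}. For each constant $g>1$, given subsets $T_1,\dots,T_r$ of a finite set $\mathcal U$ and an integer $m\ge1$, it is NP-hard to distinguish between two cases: (i) some $m$ of the subsets partition $\mathcal U$; (ii) no collection of fewer than $gm$ subsets covers $\mathcal U$. Take $g=2a+2$. We may assume $gm\le r$, since otherwise it suffices to check whether all the subsets together cover $\mathcal U$.

As in \citet{arora}, encode the instance by repeated linear equations in $x\in\mathbb R^r$. With $N=r+1$, take $N$ copies of $x_i=0$ for each $i$, and $rN$ copies of $\sum_{i:u\in T_i}x_i=1$ for each $u\in\mathcal U$. Write this system of $p$ equations as $Bx=f$. Define
\[
L=2mBB^\top-ff^\top,\qquad\Theta_0=I+sL,\qquad s^{-1}=4mN+2\sum_{i,j}|L_{ij}| .
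\]
The eigenvalues of $\Theta_0$ lie in $[1/2,3/2]$. Let $k=(m+1)N$ and $\zeta=s/(3N)$. Both $p$ and $1/\zeta$ are polynomial in the size of the instance.

In case (i), let $x$ be the indicator of the partition. Let $J$ index the $mN$ equations that $x$ violates, and let $I_J$ be the corresponding coordinate projection. Then $f=Bx-1_J$, so $ff^\top\preceq2mBB^\top+2mNI_J$. Hence $L+2mNI_J$ is positive semidefinite, and its rank is at most $r+mN\le k$. The decomposition
\[
\Theta_0=(I-2smNI_J)+s(L+2mNI_J)
\]
shows that $\Theta_0\in\F_k$ with $\kappa(\Theta_0)\le3$.

In case (ii), we claim that no factor model $\hat\Theta$ with at most $ak$ factors has $\|\hat\Theta-\Theta_0\|\le\zeta$. Suppose that one does, with diagonal component $\hat\Sigma$. Then $\hat\Sigma-I$ is within $\zeta$ of a matrix of rank at most $ak+N<gmN$. So $J=\{j:|\hat\sigma_j^2-1|>\zeta\}$ has fewer than $gmN\le rN$ elements. Fewer than $gm$ indices $i$ have all copies of $x_i=0$ in $J$, so the corresponding subsets miss some $u\in\mathcal U$.

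Choose outside $J$ one copy of the equation for $u$, and one copy of $x_i=0$ for each $T_i$ containing $u$. Let $z\in\mathbb R^p$ equal $1$ at the first of these, $-1$ at the others, and zero elsewhere. Then $B^\top z=0$, $f^\top z=1$ and $\|z\|^2\le N$. Thus $z^\top\Theta_0z=\|z\|^2-s$, whereas $z^\top\hat\Theta z\ge z^\top\hat\Sigma z\ge(1-\zeta)\|z\|^2$. This forces $s\le2\zeta N$, a contradiction.

To decide the instance, simulate a polynomial number $n$ of observations from $N_p(0,\Theta_0)$, with $ap^an^{-\alpha}\le c\zeta^2$, and run the estimator. Accept if it returns at most $ak$ factors and $\|\hat\Theta-\Theta_0\|_F\le\zeta$. For small $c$, a loss of at most $c\zeta^2$ implies this norm bound. So case (i) is accepted with probability at least $2/3$, up to a negligible simulation error, and case (ii) is never accepted.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:gauss}
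Let $\hat R$ be the sample covariance of $n$ independent $N_p(0,R)$ vectors, with $\|R\|\le b$. Let $s\ge1$ and $d=(\tr R+bs)/n$. Each of the following holds with probability at least $1-e^{-s}$:
\[
\text{(i)}\ \ \|\hat R-R\|\lesssim\sqrt{bd}+d;\qquad\text{(ii)}\ \ \sum_j\big(\hat R_{jj}^{1/2}-R_{jj}^{1/2}\big)^2\lesssim d .
\]
(iii) For $p\le n$, the singular values of an $n\times p$ standard Gaussian matrix are within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.
\end{lemma}
\begin{proof}
Part (i) is the concentration inequality of \citet{kl}, and (iii) is Corollary 5.35 of \citet{vershynin}. In (ii), the sum has expectation at most $2\tr R/n$. Its square root is a $\sqrt{b/n}$-Lipschitz function of the underlying standard Gaussian matrix, so Gaussian concentration applies.
\end{proof}

\begin{lemma}\label{lem:profile}
Let $A\succeq0$, let $\Sigma\succ0$ be diagonal, and let $\gamma_l$ be the ordered eigenvalues of $A_\Sigma$. Then \eqref{eq:F} holds, with minimizer $\Sigma^{1/2}\max(A_\Sigma/\theta,1)\Sigma^{1/2}$. If $\Theta\succeq\Sigma$ and $\rank(\Theta-\Sigma)\le k$, then
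\[
\ell(\Theta;A)\ge\log\det\Sigma+\sum_{l\le k}h_1(\gamma_l)+\sum_{l>k}\gamma_l .
\]
For $t\ge1$, $T_t(\Sigma;A)$ minimizes $\ell(\Theta;A)+\phi(t)\rank(\Theta-\Sigma)$ over $\Theta\succeq\Sigma$.
\end{lemma}
\begin{proof}
This is the classical profile likelihood calculation. Let $x_1\ge\dots\ge x_p\ge1$ be the eigenvalues of $\Theta_\Sigma$. Von Neumann's trace inequality gives $\tr(\Theta^{-1}A)\ge\sum_l\gamma_l/x_l$, with equality when the eigenvectors agree. For $\theta\ge1$, the minimum of $\gamma/x+\theta\log x$ over $x\ge1$ is $h_\theta(\gamma)$, attained at $x=\max(1,\gamma/\theta)$. This proves the first two claims. The third follows because freeing $x_l$ lowers $\ell$ by $\phi\{\max(\gamma_l,1)\}$.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose $A\succeq A'\succeq0$, $\rank(A-A')\le m$, $\|A'\|\le\theta/4$ and $3/4\le A'_{jj}\le5/4$ for all $j$. Suppose the numbers $c_j$ in \eqref{eq:update} satisfy $\sum_j\phi(c_j)\le1/100$. Then $5/6\le c_j\le6/5$, $\Sigma^{-1}\preceq3I$, and
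\[
\|\Sigma^{-1}-I\|_F\le3\|\diag(A')-I\|_F+\sqrt{8\theta m}+1 .
\]
\end{lemma}
\begin{proof}
The bound on $\sum_j\phi(c_j)$ gives the range of $c_j$ and $\sum_j(c_j-1)^2\le1$. Let $d_j=\sigma_j^{-2}$ and $d=\max_jd_j$. The function $\psi(x)=x/(1+x/\theta)$ is operator monotone and is at most $\min(x,\theta)$. Since $\|A'_\Sigma\|\le d\theta/4$,
\[
\min(A_\Sigma,\theta)\succeq\psi(A_\Sigma)\succeq\psi(A'_\Sigma)\succeq A'_\Sigma/(1+d/4).
\]
At an index where $d_j=d$, this gives $6/5\ge(3d/4)/(1+d/4)$. Hence $d\le8/3$.

It follows that $\|A'_\Sigma\|<\theta$, so $A_\Sigma$ has at most $m$ eigenvalues above $\theta$. The matrix $\min(A_\Sigma,\theta)-A'_\Sigma$ therefore has rank at most $2m$ and norm at most $\theta$. Thus $\sum_j|c_j-d_jA'_{jj}|\le2\theta m$. Each term is at most $4$, so the sum of squares is at most $8\theta m$. Conclude from
\[
d_j-1=d_j(1-A'_{jj})+(d_jA'_{jj}-c_j)+(c_j-1).\qedhere
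\]
\end{proof}

\begin{lemma}\label{lem:iv}
Let $\delta\le1/500$, fix $\Theta\in\F_k$, and define $r$ by \eqref{eq:r}. Suppose $(1-\delta)\Theta_0\preceq S_1\preceq(1+\delta)\Theta_0$. With probability at least $1-pe^{-p/4}$ over the assignments in Step 1, $|\tilde\sigma_j^2/\sigma_j^2-1|\le40\delta$ for all but at most $32r$ indices, and $p-\rank Q\le66r$.
\end{lemma}
\begin{proof}
By scale equivariance we may take $\Sigma=I$. Here $Y$ denotes the first half of the data, and $\|x\|_S^2=x^\top S_1x$. Let $\mathcal N$ be the intersection of $\ker\Lambda^\top$ with the span of the solutions of $\Theta_0x=\mu_l\Theta x$ having $|\mu_l-1|\le\delta$. Its codimension is at most $r$. For $x\in\mathcal N$ we have $\Theta x=x$. Expanding in the generalized eigenvectors, and then comparing $S_1$ with $\Theta_0$, gives
\begin{equation}\label{eq:dagger}
|x^\top S_1z-x^\top z|\le3\delta\|x\|_S\|z\|_S\qquad(x\in\mathcal N,\ z\in\mathbb R^p).
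\end{equation}
In particular, $(1-4\delta)\|x\|^2\le\|x\|_S^2\le(1+4\delta)\|x\|^2$ on $\mathcal N$.

Call an assignment good for $j$ if there are $x,z\in\mathcal N$, supported on $A\cup\{j\}$ and $B\cup\{j\}$ respectively, with $x_j=z_j=1$ and $\|x\|^2,\|z\|^2\le2$. Consider a good assignment. Then $\|x\|_S^2,\|z\|_S^2\le3$. Applying \eqref{eq:dagger} to $z$ and to vectors supported on $A$ gives $\|P_AYz\|^2/n_1\le27\delta^2$. Write the minimizer in Step 1 as $v=Y\hat z$. Comparison with $Yz$ yields
\[
\|\hat z\|_S^2\le30,\qquad\|P_Av\|^2/n_1\le30\delta^2 .
\]
Since $(I-P_A)y^{(j)}=(I-P_A)Yx$, the quantity \eqref{eq:iv} equals $x^\top S_1\hat z-(Yx)^\top P_Av/n_1$. The supports of $x$ and $\hat z$ meet only at $j$, so $x^\top\hat z=1$. By \eqref{eq:dagger}, \eqref{eq:iv} is therefore within $4\sqrt{90}\,\delta<40\delta$ of one.

We next show that most indices usually receive a good assignment, by the leverage score argument of \citet{cohen}. Write $\mathcal N=\ker V^\top$, where $V$ has at most $r$ columns. For $T\subseteq\{1,\dots,p\}$, let $\Pi^T$ project $\mathbb R^T$ onto the column space of the rows of $V$ indexed by $T$. If $j\in T$ and $\Pi^T_{jj}\le1/2$, then $x=(I-\Pi^T)e_j/(1-\Pi^T_{jj})$ lies in $\mathcal N$, is supported on $T$, and has $x_j=1$ and $\|x\|^2\le2$. Since $\tr\Pi^T\le r$, a uniformly random $T$ satisfies
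\[
\sum_j\mathrm{pr}\big(\Pi^{T\cup\{j\}}_{jj}>1/2\big)=2E\,\#\{j\in T:\Pi^T_{jj}>1/2\}\le4r .
\]
Apply this to both groups. The probabilities that an assignment is not good sum over $j$ to at most $8r$, so at most $32r$ of them exceed $1/4$. For each remaining $j$, Hoeffding's inequality shows that a majority of the $2p+1$ assignments are good, except with probability $e^{-p/4}$. This proves the claim on $\tilde\sigma_j^2$.

Finally, the vectors of $\mathcal N$ that vanish at the exceptional indices form a subspace of codimension at most $33r$. On it, $x^\top S_1x/\sum_j\tilde\sigma_j^2x_j^2$ lies in $[1-50\delta,1+50\delta]$. By the minimax principle, the rescaled $S_1$ has at most $33r$ eigenvalues on each side of this interval.
\end{proof}

\end{document}
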